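# Estimating the State-Price Density at a Single Strike using High Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric estimators of the state-price density (SPD) differentiate option prices across strikes, and their consistency requires the strikes to become dense. This paper keeps the strikes fixed. We recover the SPD at a traded strike from noisy high frequency prices of that one option, together with the paths of the underlying and of observed state variables, assumed to form a nondegenerate continuous Itô process. Suppose the normalized pricing function, which may be random, has smoothness $\beta$ in time and $s>2$ in moneyness and the states. Then uniformly consistent estimation is possible if and only if $1/(2\beta)+1/s\le 1$. When the inequality is strict and $s\ge 2\beta$, we find the exact minimax rate. It does not depend on the number of state variables, and is attained by iterating local polynomial regressions on nested time scales. We also treat pricing functions with Itô dynamics. If their diffusive shocks come from the observed states, $n$ quotes give the rate $n^{-1/9}$. If there are also independent latent shocks, the rate is $n^{-1/16}$. For any finite set of strikes we construct arbitrage-free markets in which these two rates cannot be improved.

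Keywords: Option Pricing, High Frequency Data, Identification, Minimax Rates, Local Polynomial Regression
JEL Codes: C14, C58, G13

## 1 Introduction

The state-price density (SPD) gives the market value of a unit payoff in each future state. It equals the second derivative of the call price with respect to the strike (Breeden and Litzenberger, 1978), so nonparametric estimators compare options with neighbouring strikes (Aït-Sahalia and Lo, 1998; Aït-Sahalia and Duarte, 2003; Song and Xiu, 2016). Their asymptotic theory, like the recent minimax theory of Lim and Zhang (2026), lets the observed contracts fill a continuum.

Dalderop (2016) proposed to estimate the SPD at a given instant from high frequency quotes, by extending the time-varying kernel regression of Vogt (2012) to random trading times. Dalderop (2020) also allows diffusive state variables. In this approach traded moneyness has a density in every short time window. An exchange, however, lists finitely many strikes. If the futures price is continuous, then moneyness collapses onto finitely many points as the window shrinks, however often the options are quoted. Dalderop (2016, Section 2) notes this collapse for continuous semimartingale covariates, and regards it as ruling out smoothing in the state dimension. A finite cross section by itself yields only bounds (Davis and Hobson, 2007). This leaves a basic question open: can more frequent observation substitute for more strikes?

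We show that it can, and determine when and how fast. A move in the futures price changes the moneyness of an option just as a move in its strike would, so a single option traces out a small piece of the pricing function. The difficulty is that the function moves while it is being traced. Over a window of length $h$, curvature affects the price by order $h$, while time variation of smoothness $\beta$ affects it by order $h^\beta$. This suggests that $\beta>1$ is needed. The true threshold is lower, because one can estimate the slope on very short windows and then regress these slopes on moneyness over longer ones.

We obtain three results. First, for time-varying regression on a diffusion-type covariate, we derive the minimax rate for derivatives of any order when the state smoothness $s$ is at least $2\beta$. The exponent involves a product with one factor for each differentiation. There is no logarithmic gap, and the dimension of the covariate does not enter. Second, we find the exact identification threshold for all $\beta$ and all $s$ above the order of the derivative. Below it, even continuous noiseless observation of all listed options does not determine the SPD. Third, we obtain optimal rates for pricing functions with Itô dynamics, with lower bounds inside dynamically arbitrage-free markets. The upper bounds allow endogenous trading times and serially correlated pricing errors.

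Several ingredients have a history. Homogeneity of option prices goes back to Merton (1973). Bates (2005) and Alexander and Nogueira (2007) use it to read deltas and gammas from the cross section, and we use the same relation in the opposite direction. Mykland and Zhang (2006, 2008) estimate hedge ratios by local regression of one Itô process on another. Leverage effect estimators compute a covariation with estimated spot quantities (Wang and Mykland, 2014; Aït-Sahalia et al., 2017). Phillips et al. (2017) study the degeneracy of time-localized regression on integrated covariates in linear models.

That a rough driving path determines the successive coefficients of a process is the content of Norris' lemma and its rough path versions (Norris, 1986; Hairer and Pillai, 2013; Cass et al., 2015). Ananova and Cont (2026) study related expansions with level-dependent remainders. Our estimator is a statistical counterpart of the iteration in those lemmas. To our knowledge the threshold, the optimal rates, and the constructions that prove their sharpness are new.

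Section 2 develops the regression theory and Section 3 applies it to options. Section 4 concludes. All proofs are in the Appendix.

## 2 Time-varying regression with a semimartingale covariate

### 2.1 Model

Let $X=(X^1,\dots,X^d)$ be a continuous process on a filtered probability space satisfying the usual conditions. We observe its path on $[0,1]$, and pairs $(t_i,Y_i)$ with

$$Y_i=g_0(t_i)+\epsilon_i,\qquad g_j(t):=\partial_1^j m(t,X_t).\tag{1}$$

Here $\partial_1$ is the derivative in the first state coordinate, and the number of observations is of order $n$. The target is the current value $g_k(1)$, for a fixed $k\ge1$. Any earlier time in $(0,1)$ is treated by truncating the sample.

Fix $\beta>0$, $s>k$, and an integer $p>\max(s,2\beta)$. For continuous $m:\mathbb R\times\mathbb R^d\to\mathbb R$ define

$$\|m\|_{\beta,s}=\|m\|_\infty+\sup_{u\ne0}\frac{\|\Delta^p_{(u,0)}m\|_\infty}{|u|^\beta}+\sup_{y\neq0}\frac{\|\Delta^p_{(0,y)}m\|_\infty}{|y|^s},$$

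where $\Delta^p_v$ is the $p$-th difference with step $v$. This is the Hölder–Zygmund norm. For non-integer exponents it is equivalent to the usual Hölder norm of order $\beta$ in $t$ and $s$ in $x$.

Let $\mathcal H(\beta,s,L)$ be the class of *random* functions with $\|m\|_{\beta,s}\le L$ almost surely. Thus $m$ may depend on the path of $X$, as it does when beliefs respond to past returns. We call $m$ adapted if $m(t,\cdot)$ is known at time $t$.

### 2.2 Estimator

Choose bandwidths $h_0<\dots<h_k$ that are negative powers of two, with $nh_0\to\infty$, $h_j/h_{j-1}\to\infty$ and $h_k\to0$. The *blocks of level $j$* are the intervals $I=(t_I-h_j,t_I]$ that partition $(1-h_k,1]$. For such a block, let $Z_I(t)$ be the vector of all monomials of degree at most $p$ in

$$\Big(\frac{t-t_I}{h_j},\ \frac{X_t-X_{t_I}}{\sqrt{h_j}}\Big).$$

Each block receives inputs $(t_a,y_a,\omega_a)$, consisting of a time, a value and a weight, and returns one output $(t_I,y_I,\omega_I)$. At level zero the inputs are the observations $(t_i,Y_i,1)$ in the block. At higher levels they are the outputs of the blocks of the previous level that it contains.

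Let $\#I$ be the number of inputs, and put $\nu_0=nh_0$ and $\nu_j=h_j/h_{j-1}$. Compute

$$G_I=\frac1{\nu_j}\sum_a\omega_aZ_I(t_a)Z_I(t_a)',\qquad \hat\theta_I=G_I^{-1}\frac1{\nu_j}\sum_a\omega_aZ_I(t_a)y_a,\tag{2}$$

$$\omega_I=\frac{\lambda_{\min}(G_I)}{\max_a|Z_I(t_a)|\,\max(1,\#I/\nu_j)}\in[0,1].\tag{3}$$

If $G_I$ is singular, set $\hat\theta_I=0$ and $\omega_I=0$.

For $j<k$, the output $y_I$ is $h_j^{-1/2}$ times the coefficient on the linear monomial in $X^1$. It estimates $g_{j+1}(t_I)$. At level $k$ there is only one block, and its intercept is the estimator $\hat g_k$. The weights (3) discount blocks on which the covariate happened to be uninformative.

### 2.3 Covariate, sampling times and errors

Let $N_n(I)$ count the sampling times in $I$, and let $\mathcal G$ be generated by $X$ and the sampling times. For a constant $\Lambda>1$ we assume:

**(C1)** $X_t=x_0+\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u$, where $W$ is a Brownian motion, $x_0$ is nonrandom, $|\mu|\le\Lambda$, and the eigenvalues of $\sigma\sigma'$ lie in $[1/\Lambda,\Lambda]$.

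**(C2)** There is a function $\pi$ with $\pi(z)\to0$ as $z\to\infty$ such that, for every deterministic interval $I\subset[0,1]$,
$$\mathbb P\big(N_n(I)/(n|I|)\notin[1/\Lambda,\Lambda]\big)\le\pi(n|I|).$$

**(C3)** $E\big[(\sum_i w_i\epsilon_i)^2\mid\mathcal G\big]\le\Lambda\sum_iw_i^2$ for all $\mathcal G$-measurable weights $w_i$.

No continuity of the volatility is needed, and the sampling times may depend on $X$. By Chebyshev's inequality, (C2) holds when $N_n(I)$ has mean of exact order $n|I|$ and variance $O(n|I|)$, as for a speeded-up stationary Hawkes process. Condition (C3) covers conditionally centred errors with uniformly summable covariances. Statements in probability are *uniform* if they hold uniformly over all models that satisfy the conditions with the same constants and the same $\pi$.

For lower bounds we use the *Gaussian design*. Here $t_i=i/n$, and at each time $m$ is observed at the $R$ points $X_{t_i}+z_re_1$. The offsets $z_1=0,z_2,\dots,z_R$ are fixed and distinct, and will represent the listed strikes. The errors are i.i.d. standard normal and independent of everything else. We say that a rate $r_n$ *cannot be improved* over a class of models if, for some $c>0$,

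$$\liminf_{n\to\infty}\ \inf_{\hat\vartheta}\ \sup\ \mathbb P\big(|\hat\vartheta-g_k(1)|\ge cr_n\big)>0,$$

where the infimum is over all estimators and the supremum is over the class.

### 2.4 Optimal rates and identification

The $j$-th state derivative of $m$ has time smoothness

$$\beta_j=\beta(1-j/s).$$

When $\beta_{k-1}>1/2$, define

$$\Gamma_k=\prod_{j=0}^{k-1}\frac{2\beta_j}{2\beta_j-1},\qquad r_n=n^{-1/(2\Gamma_k+1/\beta_k)},\tag{4}$$

and choose the bandwidths by

$$A_k=r_n,\qquad A_j=A_{j+1}^{2\beta_j/(2\beta_j-1)},\qquad h_j\asymp A_j^{1/\beta_j}.\tag{5}$$

If $s>2\beta$, these bandwidths meet the requirements of Section 2.2. If $s=2\beta$, they are all of order $h=n^{-1/(s+1)}$. In that case we run only the level-zero regression on $(1-h,1]$, and let $\hat g_k$ be $k!\,h^{-k/2}$ times the coefficient on the $k$-th power of the first state coordinate.

**Theorem 1.** *Let $1\le k<s$, $s\ge2\beta$ and $\beta_{k-1}>1/2$.*

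*(i) Under (C1)–(C3), $\hat g_k-g_k(1)=O_P(r_n)$ uniformly over $\mathcal H(\beta,s,L)$.*

*(ii) In the Gaussian design, for every $X$ satisfying (C1) and every $R$, the rate $r_n$ cannot be improved over the adapted members of $\mathcal H(\beta,s,L)$.*

*Proof.* See the Appendix. □

To see where (5) comes from, suppose $g_{j+1}$ has size $A_{j+1}$. Over a time $h$ it moves $g_j$ by $A_{j+1}\sqrt h$. Time variation of size $h^{\beta_j}$ can offset this on all scales above $h_j$, which leaves a visible trace of size $A_j$. After $k$ such steps the observed signal has size $A_0=A_k^{\Gamma_k}$. It lasts for a time $h_k$, and is at the edge of detection when $nh_kA_0^2\asymp1$.

The exponent in (4) tends to zero as $\beta_{k-1}$ decreases to $1/2$. This value is the exact boundary.

**Theorem 2.** *Let $1\le k<s$ and $\beta>0$.*

*(i) If $\beta_{k-1}\ge1/2$, then under (C1)–(C3) there is an estimator of $g_k(1)$ that is uniformly consistent over $\mathcal H(\beta,s,L)$.*

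*(ii) If $\beta_{k-1}<1/2$ and (C1) holds, there are $c>0$ and two adapted members of $\mathcal H(\beta,s,L)$ with the following property. With probability at least $0.99$, for all $t\in[0,1]$, they agree at the $R$ points $X_t+z_re_1$ and have the same $g_0(t),\dots,g_{k-1}(t)$, while their values of $g_k(t)$ differ by $c$.*

*Proof.* See the Appendix. □

For $s<2\beta$ the class is contained in $\mathcal H(s/2,s,CL)$, so the rate $n^{-(s-k)/(2s+2)}$ is attainable in every dimension. We do not claim that it is optimal there. The range $s\ge2\beta$ is the natural one for options, since pricing equations trade one time derivative for two state derivatives, and further time variation lowers $\beta$.

## 3 Estimating the State-Price Density from one European option

### 3.1 Identification

Let $F_t$ be the futures price, and $C_t(K)$ the undiscounted price of a call that matures after the sample ends. Define the normalized pricing function $\tilde C_t$ by

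$$C_t(K)=F_t\,\tilde C_t\big(\log(K/F_t)\big).$$

Fix a listed strike $K$. Let $X^1_t=\log(K/F_t)$ and $X=(X^1,V)$, where $V$ collects any observed state variables, such as a volatility index. Put $g_j(t)=\partial_x^j\tilde C_t(X_t^1)$. The normalized quotes of this option are $Y_i=g_0(t_i)+\epsilon_i$, and other listed strikes $K_r$ correspond to the offsets $z_r=\log(K_r/K)$. Differentiating in the strike gives

$$\mathbb Q_t(F_T>K)=-\frac{F_t}{K}g_1(t),\qquad f_t^{\mathbb Q}(K)=\frac{F_t}{K^2}\big(g_2(t)-g_1(t)\big).\tag{6}$$

We estimate the SPD by inserting $\hat g_1$ and $\hat g_2$.

Some restriction on how $\tilde C_t$ moves is indispensable. Otherwise one could append to $F_T$ a martingale step that never crosses a listed strike. This changes the terminal distribution but no listed price at any time. We consider two restrictions.

### 3.2 Smoothly varying pricing functions

Suppose $\tilde C_t(x)=m(t,x,V_t)$. Without $V$, this is the homogeneous regression model of Dalderop (2016), with the pricing function allowed to be random.

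**Corollary 1.** *Let $m\in\mathcal H(\beta,s,L)$ with $s>2$, and assume (C1)–(C3). With finitely many strikes, $f_1^{\mathbb Q}(K)$ can be estimated uniformly consistently if and only if*

$$\frac1{2\beta}+\frac1s\le1.$$

*In that case the option with strike $K$ suffices. If the inequality is strict and $s\ge2\beta$, the rate (4) with $k=2$ is attained, and it cannot be improved in the Gaussian design.*

*Proof.* See the Appendix. □

**Example.** Two time derivatives and four state derivatives, the natural setting for a local cubic estimator, give the rate $n^{-1/5}$. For $(\beta,s)=(1,4)$ the rate is $n^{-1/14}$. As $s\to\infty$ the exponent tends to $1/9$ for $\beta=1$, and to $18/73$ for $\beta=2$. None of these changes when state variables or finitely many strikes are added. □

The alternatives used for these lower bounds can be chosen free of static arbitrage. They add to a given $m^0$, with $\|m^0\|_{\beta,s}<L$, a perturbation that has compact support in $x$ and is small together with two derivatives. If $m^0$ is a Black–Scholes price, the perturbed SPD is still a positive density with the correct mean. The alternatives need not satisfy the dynamic martingale restriction. The next result imposes it.

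### 3.3 Pricing functions with Itô dynamics

Latent diffusive factors make the pricing function as rough in time as Brownian motion. By Theorem 2, smoothness alone then identifies no derivative. Identification is restored if all covariation between $\tilde C_t$ and the futures price passes through the observed states, and the remaining shocks are independent:

**(C4)** For $j=0,\dots,k$,
$$dg_j(t)=\alpha_j(t)\,dt+g_{j+1}(t)\,dX^1_t+\eta_j(t)'dV_t+\zeta_j(t)'dB_t,\tag{7}$$
where $B$ remains a Brownian motion when the filtration is enlarged by $\mathcal G$. The coefficients are progressively measurable, with $E\alpha_j(t)^2\le L^2$ and $|\zeta_j|\le\varsigma$. The vector $\ell_j=(g_{j+1},\eta_j')'$ satisfies $E|\ell_j(t)-\ell_j(u)|^2\le L^2|t-u|$.

**Example.** Let $\tilde C_t(x)=m(t,x,V_t,\Theta_t)$, where $m$ is an unknown deterministic function with bounded derivatives up to order $k+3$. Let $\Theta$ be a latent Itô process driven by $B$, with bounded coefficients. Itô's formula gives (C4). The observed states $V$ may be correlated with $F$, so a leverage effect is allowed. If $\Theta$ has only a drift, then $\varsigma=0$. □

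**Theorem 3.** *Use the estimator of Section 2.2 with any $p\ge1$ and $h_j=h^{2^{k-j}}$.*

*(i) Under (C1)–(C4), uniformly,*

$$\hat g_k-g_k(1)=\begin{cases}O_P\big(n^{-1/(2^{k+1}+1)}\big)&\text{if }\varsigma=0\text{ and }h\asymp n^{-1/(2^{k+1}+1)},\\[2pt] O_P\big(n^{-1/2^{k+2}}\big)&\text{if }\varsigma>0\text{ and }h\asymp n^{-1/2^{k+1}}.\end{cases}$$

*(ii) Consider the Gaussian design with any $R$ strikes, and markets in which the futures and calls of all strikes are priced by an equivalent martingale measure. For sufficiently large $\Lambda$ and $L$, the first rate cannot be improved over such markets satisfying (C1) and (C4) with $\varsigma=0$ and $d=1+(k+1)R$. The second rate cannot be improved even in one fully known market with $\varsigma>0$ and $d=1$.*

*For $k=2$ the same statements hold for $f_1^{\mathbb Q}(K)$, with rates $n^{-1/9}$ and $n^{-1/16}$.*

*Proof.* See the Appendix. □

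These results concern the SPD at the traded strike. If in addition (C4) holds for every $k$ and $\tilde C_1$ is real-analytic on $\mathbb R$, then all its Taylor coefficients at $X_1^1$ are consistently estimable. In that case one option identifies the entire SPD.

## 4 Conclusion

Frequent observation of one option can replace a dense cross section near its strike, provided the pricing function moves smoothly enough or its leverage effect is spanned by observed variables. The cost is a slow rate. The lower bounds show that this cost belongs to the problem, and that in the worst case finitely many further strikes do not remove it.

We have assumed that the futures price and the states are continuous and observed without error, and that the smoothness is known. Relaxing these assumptions remains open. So do the optimal rate for $s<2\beta$, and the optimal rate when $m$ is required to be independent of $X$.

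## Appendix

Throughout, $C$ denotes a constant that does not depend on $n$, and $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm. Put $\kappa=\beta/s$ and $\tau_l=2^{-l}$, so that $\beta_j=\beta-\kappa j$.

Call $u$ an *$l$-atom* with constant $C_0$ if

$$\|\partial_t^a\partial_x^\alpha u\|_\infty\le C_0\,\tau_l^{\beta-a-\kappa|\alpha|}\qquad\text{for }a+|\alpha|\le2p+1.$$

We use the standard characterization of the Hölder–Zygmund class (Nikol'skii, 1975, Ch. 5). If $\|m\|_{\beta,s}\le L$, then $m=\sum_{l\ge0}u_l$ for $l$-atoms $u_l$ with constant $CL$. Conversely, such a sum with constant $C_0$ has norm at most $CC_0$. The first statement is Jackson's theorem for band-limited approximation combined with Bernstein's inequality. The second follows by summing $\|\Delta^p_{(u,0)}u_l\|_\infty\le CC_0\tau_l^\beta\min(1,|u|/\tau_l)^p$ and its analogue in $x$.

Summing the atoms also gives the following facts, uniformly over the class. State derivatives of order below $s$ are bounded and uniformly continuous. The function $m(t,\cdot)$ is Hölder of any non-integer order $s'<s$. If $0<\beta_j<1$, then $\partial_1^jm$ is $\beta_j$-Hölder in $t$.

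**Lemma 1.** *Let $\kappa\le1/2$, $\|m\|_{\beta,s}\le L$ and $i+j<s$. For each point $(t^*,x^*)$ and $h\le1$ there is a polynomial $P$ of degree at most $p$ with $\partial_1^iP=\partial_1^{j+i}m$ at that point, and*

$$|\partial_1^jm-P|(t,x)\le Ch^{\beta_j}\big(1+|x-x^*|/\sqrt h\big)^{p+1}\qquad\text{for }|t-t^*|\le2h.$$

*Proof.* Add the Taylor polynomials of degree $p$ of the functions $\partial_1^ju_l$ with $\tau_l\ge h$. Since $\tau_l^\kappa\ge\tau_l^{1/2}$, the $l$-th remainder is at most

$$C\tau_l^{\beta_j}(h/\tau_l)^{(p+1)/2}\big(1+|x-x^*|/\sqrt h\big)^{p+1}.$$

These sum to the stated bound because $p+1>2\beta$. The atoms with $\tau_l<h$ contribute at most $Ch^{\beta_j}$ to $\partial_1^jm$, and at most $Ch^{\beta_{j+i}}$ to $\partial_1^{j+i}m$. Correct the coefficient of $(x_1-x_1^*)^i$ accordingly. This preserves the bound, since $h^{\beta_{j+i}+i/2}\le h^{\beta_j}$. □

**Lemma 2.** *Under (C1) and (C2), $1/\omega_I=O_P(1)$, uniformly over blocks and models.*

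*Proof.* Rescale a block to $[0,1]$, and divide the increments of $X$ by $\sqrt{h_j}$. The resulting processes satisfy (C1), so their laws are relatively compact in $C[0,1]$. Passing to the limit jointly in the drift, the martingale part and its bracket shows that every limit $\chi$ is a continuous semimartingale with $d\langle\chi\rangle_u\ge\Lambda^{-1}\mathrm{Id}\,du$.

Almost surely, no nonzero polynomial of degree at most $p$ vanishes along $(u,\chi_u)$. To see this, take a subsequence of dyadic partitions along which the realized covariations of the finitely many monomials converge almost surely. Outside one null set, for all $P$ simultaneously, the realized variance of $P(u,\chi_u)$ then has a limit of at least $\Lambda^{-1}\int_0^1|\nabla_xP(u,\chi_u)|^2du$. If $P$ vanishes along the path, so does $\nabla_xP$, and by iteration so do all its state derivatives. Hence $P=0$.

The quantity $\min_{|v|=1}\sup_{t\in I}|v'Z_I(t)|$ is a continuous functional of the rescaled path, and is positive almost surely under every limit law. By compactness, for each $\delta>0$ there are $\varepsilon,H,J$ such that the following hold with probability at least $1-\delta$:

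- this functional is at least $2\varepsilon$;
- $\sup_I|Z_I|\le H$;
- $Z_I$ oscillates by at most $\varepsilon$ on each of $J$ equal cells of $I$.

For every unit vector $v$ there is then a cell on which $|v'Z_I|\ge\varepsilon$. Therefore

$$\lambda_{\min}(G_I)\ge\varepsilon^2\min_{\text{cells}}\ \nu_j^{-1}\sum_{t_a\in\text{cell}}\omega_a.$$

At level zero, (C2) shows that with probability tending to one the minimum is at least $1/(J\Lambda)$ and $\#I\le\Lambda\nu_0$.

At level $j\ge1$ we have $\#I=\nu_j$, and each cell eventually contains at least $\nu_j/(2J)$ inputs. By induction there is $\varepsilon'>0$ with $\mathbb P(\omega_a<\varepsilon')\le\delta/(2J)$ for large $n$. By Markov's inequality, with probability at least $1-\delta$, at least half the inputs in every cell have $\omega_a\ge\varepsilon'$. The minimum is then at least $\varepsilon'/(4J)$. □

**Lemma 3.** *Assume (C1)–(C3). Let $\Xi_0,\dots,\Xi_k$ be martingales conditionally on $\mathcal G$, with $E[(\Xi_j(t)-\Xi_j(u))^2\mid\mathcal G]\le\varsigma^2|t-u|$. Suppose that each block $I$ of level $j$ has a random polynomial $P_I$ of degree at most $p$ with*

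$$E\sup_{t\in I}\big|g_j(t)-P_I(t,X_t)-\Xi_j(t)+\Xi_j(t_I)\big|\le b_j.$$

*Suppose also that $\partial_1P_I(t_I,X_{t_I})=g_{j+1}(t_I)$ if $j<k$, and $P_I(1,X_1)=g_k(1)$ if $j=k$. Then, uniformly,*

$$\hat g_k-g_k(1)=O_P\bigg(\sum_{j=0}^k\frac{b_j+\varsigma h_j/\sqrt{h_k}}{\sqrt{h_j\cdots h_{k-1}}}+\frac1{\sqrt{nh_0\cdots h_k}}\bigg),\tag{8}$$

*where the empty product equals one.*

*Proof.* Put $e_I=\omega_I(y_I-g_{j+1}(t_I))$ for a block of level $j<k$, and $e_a=\epsilon_a$ for an observation. Least squares reproduces $P_I$, so

$$e_I=h_j^{-1/2}\sum_ac_{I,a}\Big\{e_a+\omega_a\big(g_j(t_a)-P_I(t_a,X_{t_a})\big)\Big\}.$$

Here $c_{I,a}$ is the relevant entry of $\omega_I\nu_j^{-1}G_I^{-1}Z_I(t_a)$, or zero if $\omega_I=0$. It is $\mathcal G$-measurable, and $|c_{I,a}|\le1/\max(\nu_j,\#I)$ by (3). For the top block the same identity holds for $\omega_I(\hat g_k-g_k(1))$, without the factor $h_k^{-1/2}$.

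Unroll the recursion. There are $h_k/h_j$ blocks of level $j$. The sum over the inputs of each enters the final error with a $\mathcal G$-measurable factor of absolute value at most

$$(h_j/h_k)(h_j\cdots h_{k-1})^{-1/2}.$$

Within a block, the remainders contribute at most $b_j$ in $L^1$. The increments of $\Xi_j$ contribute a term with conditional variance at most $\varsigma^2h_j$, and these terms are conditionally uncorrelated across blocks. Finally, $\sum_ac_{I,a}^2\le1/(nh_0)$ at level zero, so by (C3) the errors $\epsilon_i$ contribute a second moment of at most $\Lambda/(nh_0\cdots h_k)$.

Thus $E\,\omega_I|\hat g_k-g_k(1)|$ is at most a constant times the expression in (8). Lemma 2 removes the factor $\omega_I$. □

**Proof of Theorem 1(i).** From (4) and (5),

$$A_j\asymp h_j^{\beta_j}\asymp A_k\sqrt{h_j\cdots h_{k-1}},\qquad nh_kA_0^2\asymp1.\tag{9}$$

Let $s>2\beta$. Since $h_{j+1}^{\beta_{j+1}}\asymp h_j^{\beta_j-1/2}$ and $\beta_{j+1}>\beta_j-1/2>0$, the ratio $h_{j+1}/h_j$ grows like a positive power of $n$. Also $h_0^{2\beta}\asymp1/(nh_k)$ and $2\beta>1$, so $nh_0\to\infty$.

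Apply Lemma 1 at $(t_I,X_{t_I})$, with $i=1$ for $j<k$ and $i=0$ for $j=k$. By the Burkholder–Davis–Gundy inequality, Lemma 3 applies with $\Xi_j=0$ and $b_j=Ch_j^{\beta_j}$. By (9), every term in (8) is of order $A_k=r_n$.

If $s=2\beta$, use Lemma 1 with $j=0$ and $i=k$. The one-block version of the argument in Lemma 3 gives the order $h^{-k/2}\{h^{s/2}+(nh)^{-1/2}\}\asymp r_n$. □

The lower bounds use a conditional form of Le Cam's two-point argument (see Tsybakov, 2009, Ch. 2). Take two models in the Gaussian design, defined on the same space and with the same $X$. Let $\mathcal D$ be the Euclidean distance between their noiseless observations. Suppose their targets differ by at least $2\varepsilon$ on an event $\Omega_0$ that does not involve the errors. Let $\pi_0,\pi_1$ be the probabilities that a given estimator errs by at least $\varepsilon$ in the two models.

Condition on everything except the errors. The two laws of the data are then Gaussian, with total variation distance at most $\mathcal D/2$. Hence

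$$\pi_0+\pi_1\ge\mathbb P(\Omega_0)-\tfrac12\big(E[\mathcal D^21_{\Omega_0}]\big)^{1/2}.\tag{10}$$

**Proof of Theorem 1(ii).** We compare a deterministic $m^0$ of norm less than $L$ with $m^0+cM$. The perturbation $M$ depends only on time and the first state coordinate, now written $x$. Let $\phi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Assume first that $\kappa<1/2$.

*Step 1: atoms that follow the path.* Fix $\gamma\in(\kappa,1/2)$. Let $\xi$ be $X^1$ stopped when its $\gamma$-Hölder seminorm first exceeds $H$, and extend it by constants outside $[0,1]$. For large $H$, the event $\Omega_0=\{\xi=X^1\text{ on }[0,1]\}$ has probability at least $0.99$. For every $q$ we have $\|\xi_t-\xi_u\|_q\le C_q|t-u|^{1/2}$.

Let $\rho$ be a smooth kernel supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,p$. Put $\rho_l=\tau_l^{-1}\rho(\cdot/\tau_l)$. Convolution with $\rho_l$ uses only the past, so everything constructed below is adapted. The process $\xi^l=\rho_l*\xi$ satisfies $|\xi^l-\xi|\le C\tau_l^\gamma$, and $|\partial_t^a\xi^l|\le C\tau_l^{\gamma-a}$ for $a\ge1$. Define

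$$\Psi_{j,l}(t,x)=\frac{(x-\xi_t^l)^j}{j!}\,\phi\Big(\frac{x-\xi_t^l}{\tau_l^\kappa}\Big).$$

Since $\gamma>\kappa$, the following hold for all sufficiently large $l$.

(a) The cutoff equals one near $x=\xi_t$. So $\partial_x^j\Psi_{j,l}(t,\xi_t)=1$, and all higher derivatives vanish there.

(b) $\Psi_{j,l}$ vanishes when $|x-\xi_t|\ge3\tau_l^\kappa$, and in particular at $\xi_t+z_r$ for $r\ge2$.

(c) If $|\partial_t^aw|\le C\tau_l^{\beta_j-a}$ for $a\le2p+1$, then $w(t)\Psi_{j,l}(t,x)$ is an $l$-atom.

Define $l_j$ by $\tau_{l_j}=h_j$. We construct $M_k,\dots,M_0$ in turn. Each $M_j$ vanishes for $t\le1-h_k$. It is a finite sum of atoms of levels $l\ge l_k$, with bounded constants and at most $k+1$ atoms per level. Its traces $\tilde g_i(t)=\partial_x^iM_j(t,\xi_t)$ satisfy, for every $q$,

$$\tilde g_k(1)=A_k,\qquad \tilde g_i=0\ \ (i>k),\qquad\sup_t\|\tilde g_i(t)\|_q\le C_qA_i\ \ (j\le i\le k).\tag{11}$$

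The induction starts with $M_k=A_k\,\phi(2(t-1)/h_k)\,\Psi_{k,l_k}$.

*Step 2: the next trace is nearly smooth.* Let $M_{j+1}$ be given, and write $g=\tilde g_j$ for its $j$-th trace. Choose a non-integer $s'\in(k,s)$ with $(s'-j)/2>\beta_j$, which is possible because $\kappa<1/2$. For $l_k\le l\le l_j$ and $|t-u|\le2\tau_l$, expand $\partial_x^jM_{j+1}(u,\cdot)$ around $\xi_u$. By (11) and the Cauchy–Schwarz inequality,

$$\big\|g(u)-\partial_x^jM_{j+1}(u,\xi_t)\big\|_q\le C_q\Big(\sum_{i=j+1}^kA_i\tau_l^{(i-j)/2}+\tau_l^{(s'-j)/2}\Big)\le C_q\tau_l^{\beta_j}\Big(\frac{h_j}{\tau_l}\Big)^{\varepsilon},\tag{12}$$

for some $\varepsilon>0$ that does not depend on $q$.

To check the last inequality, divide each term by $\tau_l^{\beta_j}$. At $\tau_l=h_j$ the result is bounded, because $A_ih_j^{(i-j)/2}\le CA_j$ by (9). At $\tau_l=h_k$ it is at most a constant times a positive power of $h_k$, because $A_i\le Ch_k^{\beta_i}$ and $\beta_i+(i-j)/2>\beta_j$. Since $h_j/h_k$ is of the order of a fixed power of $h_k$, the inequality holds at both endpoints for small $\varepsilon$. An inequality between two power functions of $\tau_l$ then holds in between.

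By Lemma 1, $u\mapsto\partial_x^jM_{j+1}(u,\xi_t)$ is within $C\tau_l^{\beta_j}$ of a polynomial of degree $p$ on $[t-2\tau_l,t]$. The kernel $\rho_l-\rho_{l-1}$ annihilates such polynomials. So $D_l=(\rho_l-\rho_{l-1})*g$ satisfies

$$|D_l(t)|\le\tau_l^{\beta_j}\big(C_1+\mathcal R_l(t)\big),\qquad \mathcal R_l\ge0,\qquad\|\mathcal R_l(t)\|_q\le C_q(h_j/\tau_l)^\varepsilon,$$

with $C_1$ deterministic. The same argument gives

$$\|g(t)-(\rho_{l_j}*\rho_{l_j}*g)(t)\|_q\le C_qA_j.\tag{13}$$

*Step 3: cancelling the trace.* Let $\bar D_l$ be $D_l$ truncated at $\pm(C_1+1)\tau_l^{\beta_j}$. Then $|D_l-\bar D_l|\le\tau_l^{\beta_j}\mathcal R_l^{\,v}$ for every $v\ge1$. Taking $v\varepsilon\ge\beta_j+1$ gives

$$\|D_l(t)-\bar D_l(t)\|_q\le C_qA_jh_j/\tau_l.\tag{14}$$

Define

$$w_{l_k}=\rho_{l_k}*\rho_{l_k}*g,\qquad w_l=(\rho_l+\rho_{l-1})*\bar D_l\quad(l_k<l\le l_j),$$

$$M_j=M_{j+1}-\sum_{l=l_k}^{l_j}w_l\Psi_{j,l}.$$

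Summing the atoms of $M_{j+1}$ gives $|g|\le Ch_k^{\beta_j}$. Hence every $w_l$ satisfies the condition in (c), with a deterministic constant. Each vanishes for $t\le1-h_k$.

By (a), the traces of order above $j$ are unchanged, and the new $j$-th trace is $g-\sum_lw_l$. Without truncation, $\sum_lw_l$ would telescope to $\rho_{l_j}*\rho_{l_j}*g$. So (13) and the geometric sum of (14) bound the new trace by $C_qA_j$ in $L^q$. This proves (11) for $M_j$.

*Step 4: conclusion.* Take $M=M_0$. For small $c$, $m^0+cM$ belongs to the class. On $\Omega_0$ the targets differ by $cr_n$. By (b), (11) and (9),

$$E[\mathcal D^21_{\Omega_0}]\le Cc^2nh_kA_0^2\le Cc^2.$$

Now apply (10) with $c$ small.

If $\kappa=1/2$, let $h=h_k$ and use the single atom

$$M(t,x)=A_k\,\phi\Big(\frac{2(t-1)}h\Big)\frac{(x-X^1_{1-h})^k}{k!}\,\phi\Big(\frac{x-X^1_{1-h}}{H\sqrt h}\Big).$$

Let $\Omega_0$ be the event that $|X_t^1-X^1_{1-h}|<H\sqrt h$ throughout $[1-h,1]$. It has probability at least $0.99$ for large $H$. Since $|M|\le Ch^{s/2}$ and $nh^{s+1}\asymp1$, (10) applies in the same way. □

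**Proof of Theorem 2(i).** If $\beta_{k-1}>1/2$, apply Theorem 1, replacing $\beta$ by $s/2$ when $s<2\beta$.

Let $\beta_{k-1}=1/2$, which implies $s>2\beta$. Then $g_{k-1}(t)$ has a uniformly consistent estimator $\hat g(t)$ at each fixed $t>0$. For $k\ge2$ this follows from Theorem 1, and for $k=1$ a local average suffices. Put $\vartheta=\nabla_x\partial_1^{k-1}m(1,X_1)$, whose first coordinate is $g_k(1)$. On the grid $u_a=1-(J-a)\Delta$, $0\le a\le J$, define

$$\chi_a=\frac{X_{u_a}-X_{u_{a-1}}}{\sqrt\Delta},\qquad y_a=\frac{\hat g(u_a)-\hat g(u_{a-1})}{\sqrt\Delta}.$$

The function $\partial_1^{k-1}m$ is $1/2$-Hölder in time, and its gradient is uniformly continuous. So there is a constant $C_2$, independent of $J$, with the following property. For fixed $J$, small $\Delta$ and then large $n$, we have $\max_a|y_a-\vartheta'\chi_a|\le C_2$ with probability arbitrarily close to one. A minimizer $\hat\vartheta$ of $v\mapsto\max_a|y_a-v'\chi_a|$ then satisfies

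$$\max_a|(\hat\vartheta-\vartheta)'\chi_a|\le2C_2.$$

For large $H$ and each $i\le d$, the conditional probability given the past that $|\chi_a-He_i|\le H/(2d)$ is at least $e^{-\Lambda H^2}/4$. Indeed, add the drift $He_i/\sqrt\Delta$ by Girsanov's theorem. Under the new measure the event has conditional probability at least $1/2$, by Chebyshev's inequality. The density has conditional second moment at most $e^{\Lambda H^2}$, so the Cauchy–Schwarz inequality gives the claim.

For large $J$, all $d$ balls are therefore visited with probability close to one. On that event $|\hat\vartheta-\vartheta|\le4dC_2/H$. All bounds are uniform, so letting $H$, $J$ and $1/\Delta$ grow suitably slowly with $n$ gives uniform consistency. □

**Proof of Theorem 2(ii).** We use an extension of the type introduced by Whitney (1934), made adapted by one-sided smoothing. Since $s>k$, we have $\kappa<\beta_{k-1}<1/2$. Use Step 1 above with $\gamma\in(\beta_{k-1},1/2)$. For a large fixed $l_*$, set

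$$M=\Psi_{k,l_*}-\sum_{l>l_*}\sum_{j<k}\frac{(\xi^l-\xi^{l-1})^{k-j}}{(k-j)!}\Psi_{j,l}.$$

We have $\gamma(k-j)\ge\beta_{k-1}+\kappa(k-1-j)=\beta_j$. By (c), every term is an atom, so $\|M\|_{\beta,s}\le C$.

By the binomial theorem, the partial sum up to level $l$ equals $(x-\xi_t^l)^k/k!$ near $x=\xi_t$. The series can be differentiated $k$ times term by term. Hence $\partial_x^jM(t,\xi_t)$ equals zero for $j<k$ and one for $j=k$. By (b), $M$ vanishes at the other offsets. The pair $m^0$ and $m^0+cM$, with $c$ small, has the stated properties on $\Omega_0$. □

**Proof of Corollary 1.** The inequality is equivalent to $\beta_1\ge1/2$. The upper bounds follow from (6), since $F_1$ is observed and $F_1+1/F_1=O_P(1)$. Theorem 2(ii) changes $g_2$ without changing $g_1$, which proves necessity.

Finally, the rate (4) for $k=1$ is strictly faster than for $k=2$. Any estimator $\hat f$ of the SPD gives the estimator $K^2\hat f/F_1+\hat g_1$ of $g_2(1)$, so the lower bound for $g_2(1)$ transfers to the SPD. □

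**Proof of Theorem 3(i).** Apply Lemma 3 with $\Xi_j=\int\zeta_j'dB$ and

$$P_I(t,x)=g_j(t_I)+\ell_j(t_I)'(x-X_{t_I}).$$

With $u_0=t_I-h_j$, the remainder at $t\in I$ is

$$-\int_t^{t_I}\alpha_j\,du-\int_t^{t_I}\big(\ell_j(u)-\ell_j(u_0)\big)'dX_u+\big(\ell_j(t_I)-\ell_j(u_0)\big)'(X_{t_I}-X_t).$$

The Doob and Cauchy–Schwarz inequalities give $b_j=Ch_j$. Our bandwidths satisfy $\sqrt{h_j\cdots h_{k-1}}=h_j/h$, so (8) becomes

$$O_P\big(h+\varsigma\sqrt h+n^{-1/2}h^{1/2-2^k}\big).$$

The two choices of $h$ give the two rates. □

**Proof of Theorem 3(ii).**

*Step 1: a family of arbitrage-free markets.* Let $W$ and $U$ be independent Brownian motions of dimensions $1$ and $D=(k+1)R$. Set $T=2$, and $F_t=F_0\exp(-W_t-t/2)$ for $t<2$. Then $dX^1=dW+dt/2$.

Let $S$ be the minimum of $1$ and the exit time of $U$ from $[-H,H]^D$, with $H$ so large that $\mathbb P(S<1)\le0.01$. Let $a$ be any adapted, absolutely continuous process with $a_0=0$ and $\int|\dot a|^2dt\le1$ that is constant after $S$. Put

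$$\Theta_t=\delta\,(U+a)_{t\wedge S}.$$

Write $\mathrm{BS}(x,v)$ for the normalized Black–Scholes price with total variance $v$. Let $\varphi$ be a vector of $D$ smooth, compactly supported functions. For small fixed $\delta$, the function $\mathrm{BS}(x,1)+\Theta_1'\varphi(x)$ gives the call price at strike $e^x$ of a positive random variable with mean one. At time $2$, multiply $F$ by a factor with this conditional law.

By Girsanov's theorem there is $\mathbb Q\sim\mathbb P$ under which $(W,U+a)$ is a Brownian motion, the law of the final factor given the past is unchanged, and $F$ is a martingale. Price all options by $\mathbb Q$. The bounded martingale $\Theta$ is orthogonal to $W$, so for $t\le1$,

$$\tilde C_t(x)=\mathrm{BS}(x,3-t)+\Theta_t'\psi(t,x).\tag{15}$$

Here $\psi(t,\cdot)$ is the convolution of $\varphi$ with the normal density of mean $(2-t)/2$ and variance $2-t$. We call this market $a$.

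All derivatives of $\mathrm{BS}$ and $\psi$ in (15) are bounded. Itô's formula gives (7), with loading $\delta1\{t\le S\}\partial_x^j\psi$ on $dU$ and drift bounded by $C(1+|\dot a|)$. The exit time has a bounded density, so this loading satisfies the increment condition in (C4). So does the Itô process $g_{j+1}$, provided $\sup_tE|\dot a_t|^2\le C$.

Under that proviso, (C1) and (C4) hold in two versions. In the *observed case*, $V=U$ and $\varsigma=0$. In the *latent case*, $B=U$ and $d=1$.

*Step 2: choice of $\varphi$.* Let $\Pi(t,x)$ be the $D\times D$ matrix with rows $\partial_x^j\psi(t,x+z_r)'$, for $0\le j\le k$ and $1\le r\le R$. The rows of $\Pi(1,0)$ integrate $\varphi$ against derivatives of Gaussian densities with distinct centres. These functions are linearly independent, so $\varphi$ can be chosen to make $\Pi(1,0)$ invertible.

The analytic function $\det\Pi(1,\cdot)$ then has isolated zeros. Hence there is a bounded open set $O$ such that, for small $h$, $\Pi$ is invertible on $[1-h,1]\times\bar O$, and $X^1$ stays in $O$ during $[1-h,1]$ with probability at least $0.99$.

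*Step 3: a hidden perturbation.* Take $h$ and $h_j$ as in part (i). Put $A=ch$ in the observed case and $A=c\sqrt h$ in the latent case. In both cases

$$nA^2h_0^2/h\le Cc^2,\qquad A^2/h\le c^2.\tag{16}$$

Starting from zero at time $1-h$, let $y=(y_0,\dots,y_k)$, with $y_j\in\mathbb R^R$, solve the linear system

$$dy_j=-h_j^{-1}y_j\,dt+y_{j+1}\,dW\quad(j<k),\qquad dy_k=(A/h)\mathbf 1\,dt+y_{k+1}\,dW.$$

The $r$-th entry of $y_{k+1}$ is defined as $\partial_x^{k+1}\psi(t,X_t^1+z_r)'\,\Pi(t,X^1_t)^{-1}y$ if $X_t^1\in O$, and as zero otherwise.

Let $\bar y_j=\sup_{t\le1}\|y_j(t)\|_2$, which is finite. Variation of constants and the Itô isometry give $\bar y_j\le\sqrt{h_j}\,\bar y_{j+1}$ for $j<k$. Hence $\bar y_{k+1}\le C\bar y_k$, and so $\bar y_k\le CA+C\sqrt h\,\bar y_k$. For small $h$ it follows that

$$\bar y_j\le CAh_j/h\quad(j\le k),\qquad\|y_k(1)-A\mathbf 1\|_2\le CA\sqrt h.\tag{17}$$

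Set $a_t=0$ before $1-h$, and $a_t=\Pi(t,X_t^1)^{-1}y(t)$ afterwards while $X^1$ remains in $O$. By construction,

$$(\partial_x\Pi)\Pi^{-1}y=(y_1,\dots,y_{k+1}).$$

The $dW$ terms in Itô's formula for $a$ therefore cancel. So $a$ is absolutely continuous, and (17) gives $E|\dot a_t|^2\le CA^2/h^2$.

Freeze $a$ at the first time $t\ge1-h$ at which $X_t^1\notin O$, or $t\ge S$, or $\int_0^t|\dot a|^2=1$. It is then admissible in Step 1, and $E\int|\dot a|^2dt\le Cc^2$ by (16).

Let $\Omega_0$ be the event that $a$ is not frozen before time $1$ and the first entry of $y_k(1)$ is at least $A/2$. Then $\mathbb P(\Omega_0)\ge0.98-Cc^2-o(1)$. On $\Omega_0$, by (15), the targets in markets $a$ and $0$ differ by at least $\delta A/2$. Their noiseless observations agree before $1-h$, and differ by $\delta y_0(t_i)$ afterwards. By (16) and (17), $E[\mathcal D^21_{\Omega_0}]\le Cc^2$. Thus (10), with threshold $\delta A/4$, gives

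$$\pi_0+\pi_1\ge0.98-Cc-o(1).\tag{18}$$

In the observed case $E|\dot a_t|^2\le C$, so both markets satisfy (C4). This proves the first lower bound.

*Step 4: the latent case.* On $\{S=1\}$, the data and the target in market $a$ are the same function of $(W,U+a,\epsilon)$ as those in market $0$ are of $(W,U,\epsilon)$. The law of the first triple under $\mathbb Q$ equals that of the second under $\mathbb P$.

By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $\frac12(E\int|\dot a|^2dt)^{1/2}\le Cc$. Therefore

$$\pi_1\le\pi_0+0.02+Cc.$$

Together with (18), this gives $\pi_0\ge1/3$ for small $c$ and large $n$. Market $0$ does not depend on $n$, which proves the second lower bound.

The statements for the SPD follow as in Corollary 1, since part (i) estimates $g_1(1)$ at a strictly faster rate than $g_2(1)$. □
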